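# On the smallest attainable bias in nonparametric estimation of ruin probability in the classical risk model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the bias of an estimator of the ruin probability can be when $n$ claim sizes are observed. The Poisson intensity $\lambda$ and the premium rate $c$ are known, and the unknown claim distribution has mean $\mu$ with $\lambda\mu/c\le r$ for a given $r<1$. Put $v=\lambda u/c$, where $u>0$ is the initial surplus. If $v$ is fixed, or more generally $v=o(n/\log n)$, the least worst-case bias over all estimators is asymptotic to $re^{v/2}I_n(v/2)$, where $I_n$ is the modified Bessel function. It is attained by an estimator whose variance, under a finite second moment, is $\sigma^2(u)/n+O(n^{-2})$, with the same leading term as the plug-in method. When the worst case is also taken over all initial surpluses, the least bias decays geometrically, and we find the exact rate.

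**Keywords:** Ruin probability; Minimax bias; U-statistic; Polynomial approximation; Variance; Asymptotic normality.

## 1 Introduction

In the classical risk model the surplus at time $t$ is
$$U_t=u+ct-\sum_{j=1}^{N_t}X_j .$$
Here $u\ge0$, $c>0$, $\{N_t\}$ is a Poisson process of intensity $\lambda$, and the claims $X_j$ are i.i.d., independent of $\{N_t\}$, with law $F$ and mean $\mu<c/\lambda$. The quantity of interest is
$$\psi_F(u)=\mathbb P\Big(\inf_{t\ge0}U_t<0\Big).$$
We take $\lambda$ and $c$ as known and estimate $\psi_F(u)$ from a sample $X_1,\dots,X_n$.

Zhang, Yang and Yang (2014) treated this problem by kernel smoothing and Fourier inversion. For fixed $u$, a smooth claim density and a finite fourth moment, their main theorems give bias $O(n^{-1/2}+h^2)$ and variance $O(n^{-1}+(n^2h)^{-1}+h^4)$, where $h$ is the bandwidth.

The stochastic part of the error is well understood. Hipp (1989) gave efficient estimators, and Pitts (1994) and Politis (2003) proved functional limit theorems for plug-in estimators. Dussap (2022) obtained the parametric rate for the Gerber–Shiu function.

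On the bias, the closest work is that of Croux and Veraverbeke (1990), who estimated the terms of the Pollaczek–Khinchine series by U-statistics. Frees (1986) had used this device for the renewal function. When the mean is known, their bias is the tail of the series, so it is geometrically small in the number of terms kept. General bias corrections for smooth functionals are developed by Withers and Nadarajah (2010) and Chang and Kuchibhotla (2026), among others. We know of no earlier lower bound on the bias for the ruin probability, nor of an estimator proved to have optimal bias. The question matters because the bias is the error that remains when estimates from many independent samples are averaged.

We answer it for the class $\lambda\mu/c\le r<1$, with no smoothness assumption. For fixed $u>0$, the least worst-case bias is asymptotic to
$$r\,e^{\lambda u/(2c)}\,\frac{1}{n!}\Big(\frac{\lambda u}{4c}\Big)^n .$$
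A Bessel form of this formula holds whenever $u=o(n/\log n)$ (Theorem 1). The lower bound already holds for the smooth densities considered by Zhang et al. (2014). In the same range, and under a finite second moment, optimal bias costs nothing in first-order variance (Theorem 2). We also find the exact geometric rate of the least bias that is uniform in $u\ge0$ (Theorem 3).

The link between bias and polynomials goes back to Halmos (1946). Its use with best approximation is familiar from Lepski et al. (1999), Paninski (2003) and Jiao et al. (2018). The difficulty here is that the approximation must hold over an infinite-dimensional set of laws, with a sharp constant.

Section 2 constructs the estimator and Section 3 states the results. Section 4 gives a numerical illustration, and Section 5 concludes. The propositions are proved in Appendix A, using lemmas from Appendix B.

## 2 The estimator

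Multiplying all amounts of money by $\lambda/c$, **we assume from now on that $\lambda=c$**. Thus $u$, $X_j$ and $\mu$ stand for the original quantities times $\lambda/c$.

Let $\mathcal P$ be the set of all laws on $[0,\infty)$. Put $w_0=1$ and
$$w_k(x_1,\dots,x_k)=\operatorname{vol}\Big\{t\in\prod_{i=1}^k[0,x_i]:t_1+\dots+t_k\le u\Big\}.$$
For $F\in\mathcal P$ define
$$W_k(u)=\mathbb E\,w_k(X_1,\dots,X_k),\qquad W(u)=\sum_{k\ge0}W_k(u).$$
Then $W_k(u)\le\min(\mu^k,u^k/k!)$. Also $W_k(u)=\int_0^u\overline F^{*k}(y)dy$ for $k\ge1$, where $\overline F=1-F$. For $\mu<1$ the Pollaczek–Khinchine formula reads
$$1-\psi_F(u)=(1-\mu)W(u).\tag{2.1}$$
Taking Laplace transforms term by term gives
$$\int_0^\infty e^{-su}W(u)du=\frac1{s-1+\int e^{-sx}F(dx)}.\tag{2.2}$$
This holds for $\operatorname{Re}s>1$ and all $F$, and for $\operatorname{Re}s>0$ if $\mu<1$.

We begin with an explicit estimator. Let
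$$g_k=x_kw_{k-1}(x_1,\dots,x_{k-1})-w_k(x_1,\dots,x_k).$$
By (2.1) and the definition of $w_k$,
$$\psi_F(u)=\sum_{k\ge1}\mathbb E g_k,\qquad 0\le g_k\le\min\Big(x_1\cdots x_k,\ \frac{x_ku^{k-1}}{(k-1)!}\Big).\tag{2.3}$$
Let $\hat g_k$ be the average of $g_k$ over all ordered $k$-tuples of observations with distinct indices, and set
$$\tilde\psi_n(u)=\sum_{k=1}^n\hat g_k .$$
This adapts the construction of Croux and Veraverbeke to an unknown mean. Since $\sum_{k>n}\mathbb Eg_k=\mu W_n-(1-\mu)\sum_{k>n}W_k$, we have
$$0\le\psi_F(u)-\mathbb E\tilde\psi_n(u)\le\mu\min(\mu^n,u^n/n!).\tag{2.4}$$

To reach the optimum we replace truncation by best approximation. A *polynomial of degree at most $m$* on $\mathcal P$ is a function $F\mapsto\int K\,dF^{\otimes m}$, where the kernel $K$ is bounded, Borel, symmetric and possibly complex. Write $\|\cdot\|$ for the supremum norm over $\mathcal P$, and put
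$$D_m(G)=\inf\{\|G-P\|:P\text{ is a polynomial of degree less than }m\}.$$
This is a seminorm, and $D_m(G)\le\|G\|$. We use the same notation for laws on $[0,\infty]$.

Fix $u>0$ and $n\ge2$, and regard $W=W(u)$ as a function of $F$. At $F=(1-p)\delta_0+p\delta_u$ it equals $e^{pu}$, so $D_m(W)>0$ for every $m$. For $m=n-1,n$ we may therefore choose a real polynomial $P_m$, with symmetric kernel $K_m$ in $m$ variables, such that
$$\|W-P_m\|\le(1+n^{-1})D_{m+1}(W).\tag{2.5}$$
The choice depends only on $n$ and $u$.

Let $\mathbf X$ be the sample and $\mathbf X_{-i}$ the sample without $X_i$. Given an upper bound $r$ for $\mu$, our estimator is
$$\hat\psi_n(u)=1-\Big(1-\frac r2\Big)K_n(\mathbf X)-\frac1n\sum_{i=1}^n\Big(\frac r2-X_i\Big)K_{n-1}(\mathbf X_{-i}).\tag{2.6}$$
By (2.1), its bias is
$$\mathbb E_F\hat\psi_n(u)-\psi_F(u)=\Big(1-\frac r2\Big)(W-P_n)+\Big(\frac r2-\mu\Big)(W-P_{n-1}).\tag{2.7}$$

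## 3 Assumptions and asymptotic properties

Fix $0<r<1$ and let $\mathcal F_r=\{F\in\mathcal P:\mu\le r\}$. Let $\mathcal S_r$ consist of the laws in $\mathcal F_r$ that have a $C^\infty$ density with compact support in $(0,\infty)$.

**Assumption C** The class $\mathcal C$ of possible claim laws satisfies $\mathcal S_r\subset\mathcal C\subset\mathcal F_r$.

**Assumption U** $u=u_n>0$ and $u\log n/n\to0$.

**Assumption M** $F\in\mathcal F_r$ is fixed and $\mu_2=\mathbb EX_1^2<\infty$.

**Remark 1** Assumption U allows any fixed $u>0$. Assumption C holds for $\mathcal F_r$ itself. It also holds for the class defined by Assumption F of Zhang et al. (2014), with net profit margin $1-r$.

The *minimax bias* is
$$B_n(u)=\inf_T\sup_{F\in\mathcal C}|\mathbb E_FT-\psi_F(u)|.$$
The infimum is over all real statistics $T(X_1,\dots,X_n)$ that are integrable under every $F\in\mathcal C$. Recall that
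$$I_n(x)=\sum_{j\ge0}\frac{(x/2)^{n+2j}}{j!\,(n+j)!}=\frac1{2\pi}\int_0^{2\pi}e^{x\cos\theta}e^{-in\theta}d\theta .$$

**Proposition 1** *Under Assumption C, if $n\ge2$, $u>0$ and $2u\log n<rn$, then*
$$B_n(u)\ge\Big(r-\frac{2u\log n}{n}\Big)\Big(1-\frac1n\Big)e^{u/2}I_n(u/2).$$

**Proposition 2** *If $m\to\infty$ and $0<u=o(m)$, then*
$$D_m(W)\le(2+o(1))\,e^{u/2}I_m(u/2).$$

These two bounds give the main result.

**Theorem 1** *Under Assumptions C and U,*
$$B_n(u)\ \sim\ \sup_{F\in\mathcal C}|\mathbb E_F\hat\psi_n(u)-\psi_F(u)|\ \sim\ r\,e^{u/2}I_n(u/2).$$
*In particular, for fixed $u>0$ both quantities are asymptotic to $re^{u/2}(u/4)^n/n!$.*

**Proof.** On $\mathcal C$ we have $|r/2-\mu|\le r/2$. By (2.5) and (2.7), the absolute bias is at most
$$(1+n^{-1})\Big(D_{n+1}(W)+\frac r2D_n(W)\Big).$$
The series for $I_n$ shows that $I_{n+1}(u/2)\le uI_n(u/2)/(4n+4)$. Proposition 2 therefore bounds the last display by $(r+o(1))e^{u/2}I_n(u/2)$. Proposition 1 gives the matching lower bound for every estimator. The last assertion follows from the series. $\square$

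For the variance, define
$$J_u(x)=xW(u)-(1-\mu)\int_0^{x\wedge u}\sum_{k\ge0}(k+1)W_k(u-y)\,dy,$$
and put $\ell_u=J_u-\mathbb EJ_u(X_1)$ and $\sigma^2(u)=\mathbb E\ell_u(X_1)^2$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Proposition 3** *Under Assumptions U and M, $\sup_{y\ge0}\sigma^2(y)<\infty$ and*
$$\hat\psi_n(u)-\psi_F(u)=\frac1n\sum_{i=1}^n\ell_u(X_i)+Z_n+Z_n'.$$
*Here $Z_n$ is centered and uncorrelated with the sum, $\|Z_n\|_2=O(n^{-1})$, and $\|Z_n'\|_2$ decays exponentially in $n$. The same holds for $\tilde\psi_n(u)$.*

**Theorem 2** *Under Assumptions U and M, the variance and the mean squared error of $\hat\psi_n(u)$ both equal*
$$\frac{\sigma^2(u)}n+O(n^{-2}).$$
*For fixed $u$, $\sqrt n(\hat\psi_n(u)-\psi_F(u))$ converges in distribution to $\mathcal N(0,\sigma^2(u))$. The same holds for $\tilde\psi_n(u)$.*

**Proof.** The first two terms in Proposition 3 are centered and orthogonal, and the third is exponentially small. This gives both expansions. The limit law follows from the central limit theorem and Slutsky's lemma. $\square$

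**Remark 2** The number $\ell_u(x)$ is the derivative of $\psi_F(u)$ in the direction $\delta_x-F$. So $\sigma^2(u)$ is the usual plug-in variance, and it is not new. The point of Theorem 2 is that this variance is compatible with minimax bias.

We now remove the restriction on $u$. Let $\chi(z)=(1-e^{-z})/z$, with $\chi(0)=1$ and $\chi(\infty)=0$. Define
$$q(\kappa)=\frac{\kappa}{1+\sqrt{1-\kappa^2}},\qquad \kappa_r=\min_{a\in\mathbb C}\ \sup_{y\ge0}\big|1-a\{1-r\chi(iy)\}\big|.\tag{3.1}$$
The minimum exists because the supremum is continuous in $a$ and tends to infinity with $|a|$. Taking $a=1$ shows that $\kappa_r\le r$. The values $y=0$ and $y\to\infty$, together with the identity $r=\{1-a(1-r)\}-(1-r)(1-a)$, show that $\kappa_r\ge r/(2-r)$.

**Proposition 4** *Let Assumption C hold.*

(i) *There is $C=C(r)$ such that $\sup_{u\ge0}B_n(u)\le Cn\,e^{3n^{2/5}}q(\kappa_r)^n$ for all large $n$.*

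(ii) *For each $0<\kappa<\kappa_r$ there is $C'>0$ such that $\sup_{u\ge0}B_n(u)\ge C'q(\kappa)^n$ for all $n$.*

**Theorem 3** *Under Assumption C,*
$$\lim_{n\to\infty}\Big(\sup_{u\ge0}B_n(u)\Big)^{1/n}=q(\kappa_r),$$
*and*
$$\frac r{(1+\sqrt{1-r})^2}\le q(\kappa_r)\le\frac r{1+\sqrt{1-r^2}}<r .$$

**Proof.** Take $n$-th roots in Proposition 4 and let $\kappa\uparrow\kappa_r$. The inequalities follow from $r/(2-r)\le\kappa_r\le r$, since $q$ is increasing. $\square$

**Remark 3** For fixed $u$, Theorem 1 improves the truncation bound (2.4) by a factor of order $4^n$. Uniformly in $u$, (2.4) gives the rate $r$, whose exponent $-\log r$ is of order $1-r$ as $r\uparrow1$. The optimal exponent $-\log q(\kappa_r)$ is of order $\sqrt{1-r}$.

## 4 Numerical illustration

Biases of this size cannot be detected by simulation, so we evaluate the bounds directly. In the original units take $\lambda=1$, $c=1.5$ and claims of mean at most $1$. This covers Example 1 of Zhang et al. (2014) and gives $r=2/3$. Take $n=50$ and initial surplus $3$, which is $u=2$ after rescaling.

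By (2.4), the absolute bias of $\tilde\psi_n$ is below $2.5\times10^{-50}$. By Proposition 1, every estimator has worst-case bias above $2.7\times10^{-80}$. The formula of Theorem 1 gives about $5.3\times10^{-80}$, although this is an asymptotic value and not a bound at $n=50$. The uniform rate in Theorem 3 lies between $0.267$ and $0.382$, against $2/3$ in (2.4).

## 5 Concluding remarks

We have found the minimax bias with its constant for $u=o(n/\log n)$, and its geometric rate when all $u$ are allowed.

The optimal estimator is defined through the deterministic convex problem (2.5), for which we give no fast algorithm. The estimators are not confined to $[0,1]$. Theorem 3 concerns bias only, and we make no claim about the variance of the estimators used in its proof. The sharp behavior of $B_n(u)$ for $u$ proportional to $n$ remains open.

## A Proofs of Propositions 1–4

**Proof of Proposition 1.** For a function $f$ on $[0,1]$ put
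$$\Lambda f=\frac1{2n}\sum_{j=0}^{2n-1}(-1)^jf\Big(\cos^2\frac{\pi j}{2n}\Big).$$
From $\cos^{2k}(\theta/2)=4^{-k}\sum_{|l|\le k}\binom{2k}{k+l}e^{il\theta}$ we get
$$\Lambda(p^k)=4^{-k}\sum_{l\equiv n\ (\mathrm{mod}\ 2n)}\binom{2k}{k+l}.$$
This is zero for $k<n$ and at least $2\cdot4^{-k}\binom{2k}{k+n}$ for $k\ge n$.

Let $x=2u\log n/n<r$. Take $\epsilon\in(0,1)$ so small that $\Delta=r-x-\epsilon u>0$. For $p\in[0,1]$ and $j=0,1$ define
$$F_{p,j}=(1-\epsilon)\{(1-p)\delta_0+p\delta_x\}+\epsilon\,\delta_{u+j\Delta/\epsilon}\in\mathcal F_r.$$
The kernels $w_k$ depend on $x_i$ only through $x_i\wedge u$. Hence $F_{p,0}$ and $F_{p,1}$ give the same value of $W(u)$, which we call $W^\epsilon(p)$. By (2.1),
$$\psi_{F_{p,1}}(u)-\psi_{F_{p,0}}(u)=\Delta W^\epsilon(p).$$

The weight vectors of $F_{p,1}$ and $F_{p,0}$ differ by a vector that does not depend on $p$. So if $Q$ is a polynomial of degree at most $n$ in the weights, then $Q(F_{p,1})-Q(F_{p,0})$ has degree less than $n$ in $p$, and $\Lambda$ annihilates it. Lemma 1 gives $B_n(u)\ge\frac12\Delta\,\Lambda W^\epsilon$. Letting $\epsilon\to0$,
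$$B_n(u)\ge\frac{r-x}2\sum_{k\ge n}w_k(x,\dots,x)\Lambda(p^k).$$

Remove from the simplex $\{t\ge0:\sum t_i\le u\}$ the $k$ sets $\{t_i>x\}$. For $k\ge n$ this gives
$$w_k(x,\dots,x)\ge\frac{u^k}{k!}\big(1-ke^{-kx/u}\big)\ge\frac{u^k}{k!}\Big(1-\frac1n\Big),$$
because $ke^{-kx/u}=kn^{-2k/n}$ decreases for $k\ge n$. Finally,
$$\sum_{k\ge n}\frac{u^k}{k!}4^{-k}\binom{2k}{k+n}=e^{u/2}I_n(u/2),$$
since both sides are the $n$-th Fourier coefficient of $\exp(u\cos^2(\theta/2))$. $\square$

**Proof of Proposition 2.** All $o(1)$ terms below are uniform in the integration variable $\theta$. Since $d\log q/d\log\kappa=(1-\kappa^2)^{-1/2}$, for $\kappa,A\kappa\in[0,1/2]$ we have
$$q(A\kappa)\le Aq(\kappa)\ \text{ if }A\le1,\qquad q(A\kappa)\le A^2q(\kappa)\ \text{ if }A\ge1.\tag{A.1}$$

*Step 1: inversion.* For $\operatorname{Re}s>0$ let
$$z_s(F)=\int(1-2e^{-sx})F(dx).$$
The map $s\mapsto z_s$ is holomorphic with values in the bounded functions on $\mathcal P$, and $\|z_s\|\le3$. Put
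$$\beta=\Big(\frac{m^2}{u^2}+\frac14\Big)^{1/2},\qquad s=\frac12+\beta(1+i\theta),$$
$$\tau_0=\frac1{2\beta},\qquad \tau=\frac{\tau_0}{1+i\theta},\qquad q_0=q(\tau_0).$$
Since $\tau_0\to0$, we may assume $3\tau_0\le1/2$.

The right side of (2.2) equals $(s-\frac12)^{-1}(1-\tau z_s)^{-1}$. Laplace inversion gives
$$W(u)=e^{u/2}+\frac1{2\pi}\int\frac{e^{su}}{1+i\theta}\Big(\frac1{1-\tau z_s}-1\Big)d\theta .$$
The integrand is continuous in norm, and its norm is $O(\theta^{-2})$ at infinity. We may therefore take the seminorm inside the integral:
$$D_m(W)\le\frac{e^{u/2+\beta u}}{2\pi}\int d(\theta)\,d\theta,\qquad d(\theta)=D_m\Big(\frac1{1-\tau z_s}\Big).\tag{A.2}$$
Set $\delta=m^{-1/20}$.

*Step 2: the range $|\theta|\le\delta$.* Hold $\tau$ fixed and put $Q=q(|\tau|)$. On the strip $|\operatorname{Im}\xi|\le\delta$ consider the bounded holomorphic function
$$G_\xi=(1-\tau z_{e^\xi})^{-1}.$$
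Rescaling the claims is a bijection of $\mathcal P$ that preserves polynomials and their degrees. Hence $D_m(G_\xi)$ depends only on $\omega=\operatorname{Im}\xi$. Call it $N(\omega)$. Then $d(\theta)=N(\arg s)$.

For $\omega=0$ the variable $z=z_1(F)$ lies in $[-1,1]$. Let $\zeta=q(\tau)$, defined by the power series of $q$. Its coefficients are nonnegative, so $|\zeta|\le Q\le q_0\to0$. Since $\tau=2\zeta/(1+\zeta^2)$, we have the Chebyshev expansion
$$\frac1{1-\tau z}=\frac{1+\zeta^2}{1-\zeta^2}\Big(1+2\sum_{k\ge1}\zeta^k\cos(k\arccos z)\Big).$$
Keeping the terms with $k<m$ shows that $N(0)\le(2+o(1))Q^m$.

For $\omega=\pm\delta$, Lemma 4(ii) bounds the integrand defining $z_{e^{i\omega}}$ by $A=(1+8e^{-1/\tan\delta})^{1/2}$, and $A^{2m}\to1$. Lemma 3 and (A.1) give $N(\pm\delta)\le2e^{3m^{2/5}}Q^m$ for large $m$.

Now fix $\omega$ with $0<|\omega|\le\delta$. By the Hahn–Banach theorem there is a linear functional of norm at most one that vanishes on polynomials of degree less than $m$ and takes the value $N(\omega)$ at $G_{i\omega}$. Apply Hadamard's three lines theorem to its composition with $G_\xi$, on the half of the strip containing $i\omega$. We obtain
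$$N(\omega)\le(2+o(1))\,Q^m\exp\big(3m^{2/5}|\omega|/\delta\big).$$

We have $|\arg s|\le|\theta|$, and $Q\le q_0(1+\theta^2)^{-1/2}$ by (A.1). Therefore
$$\begin{aligned}\int_{|\theta|\le\delta}d(\theta)d\theta&\le(2+o(1))q_0^m\int_{|\theta|\le\delta}(1+\theta^2)^{-m/2}e^{3m^{9/20}|\theta|}d\theta\\&=(2+o(1))\,q_0^m\sqrt{2\pi/m}.\end{aligned}\tag{A.3}$$
The last step uses $\theta=y/\sqrt m$ and dominated convergence, with dominating function $e^{-y^2/4+3|y|}$.

*Step 3: the range $|\theta|>\delta$.* The ratio $\vartheta=\operatorname{Im}s/\operatorname{Re}s$ satisfies $|\theta|/2\le|\vartheta|\le|\theta|$. Lemma 4(i) and the trivial bound $3$ give $|\tau(1-2e^{-sx})|\le\tau_0g(\theta)$ for all $x\ge0$, where
$$g(\theta)^2=\min\Big\{\frac9{1+\theta^2},\ \frac{1+(1+\theta^2)^{-1/2}}2\Big\}.$$
By Lemma 3 and (A.1), $d(\theta)\le e^{3m^{2/5}}q_0^mg(\theta)^m$. For large $m$ we have $g(\theta)^2\le1-\delta^2/5$ throughout this range. Since $m\delta^2=m^{9/10}$,
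$$\int_{|\theta|>\delta}d(\theta)d\theta\le9\pi\,e^{3m^{2/5}}q_0^m(1-\delta^2/5)^{(m-2)/2}=o(q_0^m/\sqrt m).\tag{A.4}$$

*Step 4: the constant.* By (A.2)–(A.4),
$$D_m(W)\le(2+o(1))\,e^{u/2}\,\frac{e^{\beta u}q_0^m}{\sqrt{2\pi m}}.$$
Debye's formula (Olver 1974, Chapter 10) states that, as $m\to\infty$ and uniformly in $y>0$,
$$I_m(my)\sim\frac{e^{m\sqrt{1+y^2}}}{\sqrt{2\pi m}\,(1+y^2)^{1/4}}\Big(\frac y{1+\sqrt{1+y^2}}\Big)^m .$$
Take $y=u/(2m)\to0$. Then $m\sqrt{1+y^2}=\beta u$ and $y/(1+\sqrt{1+y^2})=q_0$, and the proposition follows. $\square$

**Proof of Proposition 3.** We treat $\tilde\psi_n$ first. Let $\bar g_k$ be the symmetrization of $g_k$, and put
$$\ell_{u,k}(x)=k\{\mathbb E\bar g_k(x,X_2,\dots,X_k)-\mathbb Eg_k\}.$$
By (2.3), $\|\ell_{u,k}(X_1)\|_2\le k\mu_2^{1/2}\mu^{k-1}$, uniformly in $u$. Moreover,
$$\mathbb Ew_k(x,X_2,\dots,X_k)=\int_0^{x\wedge u}W_{k-1}(u-y)dy.$$
Summing over $k$ gives $\sum_k\ell_{u,k}=\ell_u$. Thus $\sigma^2$ is bounded, and the terms with $k>n$ have an exponentially small sum in $L^2$.

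Write
$$\hat g_k-\mathbb Eg_k=\frac1n\sum_i\ell_{u,k}(X_i)+Z_{n,k}.$$
By Hoeffding's decomposition (Lee 1990, Section 1.6), $Z_{n,k}$ is orthogonal to every square integrable function of one observation, and
$$\mathbb EZ_{n,k}^2\le\sum_{j=2}^k\binom kj^2\binom nj^{-1}\mathbb E\big[\mathbb E(\bar g_k\mid X_1,\dots,X_j)^2\big].$$
The last expectation is at most $\mu_2^j\mu^{2(k-j)}$. Using $\binom kj/\binom nj\le(k/n)^j$ and $\binom kj\le k^2\binom{k-2}{j-2}$, we get
$$\mathbb EZ_{n,k}^2\le\frac{k^4\mu_2^2}{n^2}\Big(\mu^2+\frac{k\mu_2}n\Big)^{k-2},\qquad k\ge2,$$
while $Z_{n,1}=0$.

Choose $\epsilon>0$ with $\mu^2+\epsilon\mu_2<1$. Then $\sum_{k\le\epsilon n}\|Z_{n,k}\|_2=O(n^{-1})$. For $k>\epsilon n$ and large $n$, (2.3) and $u=o(n)$ give
$$\|Z_{n,k}\|_2\le\mu_2^{1/2}\frac{u^{k-1}}{(k-1)!}\le\mu_2^{1/2}2^{1-k}.$$
Together with (2.4), this proves the claim for $\tilde\psi_n$, with $Z_n=\sum_{k\le n}Z_{n,k}$.

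It remains to compare the two estimators. Let $\tilde K_m$ be the symmetric kernel, in $m$ variables, of $S_m=\sum_{k\le m}W_k$. Replacing $K_m$ by $\tilde K_m$ in (2.6) produces exactly $\tilde\psi_n(u)+\frac r2w_n(\mathbf X)$. For $m=n-1,n$ and $u\le n/2$, (2.5) gives
$$\|P_m-S_m\|\le3\|W-S_m\|\le6u^n/n!.$$
The symmetric kernel $K$ of a polynomial $P$ is recovered by polarization:
$$K(x_1,\dots,x_m)=\frac1{m!}\sum_{\emptyset\ne A\subset\{1,\dots,m\}}(-1)^{m-|A|}|A|^mP\Big(\frac1{|A|}\sum_{i\in A}\delta_{x_i}\Big).$$
Hence $\sup|K|\le(2e)^m\|P\|$. Applying this to $P_m-S_m$ yields, with an absolute constant $C$,
$$|\hat\psi_n(u)-\tilde\psi_n(u)|\le C\Big(1+\frac1n\sum_iX_i\Big)\Big(\frac{2e^2u}n\Big)^n.$$
This is exponentially small in $L^2$ and can be included in $Z_n'$. $\square$

**Proof of Proposition 4.** We use $|\chi(z)|\le\min(1,2/|z|)$ for $\operatorname{Re}z\ge0$. For $F\in\mathcal F_r$ and $\operatorname{Re}s>0$, (2.2) becomes
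$$s\int_0^\infty e^{-su}W(u)du=\Big(1-\int x\chi(sx)F(dx)\Big)^{-1}.\tag{A.5}$$

*Part (i).* Since $\psi_F(0)=\mu$, we have $B_n(0)=0$. Let $u>0$ and $\eta=q(\kappa_r)^n$, with $n$ so large that $\eta\le1/2$.

We first smooth $W$. Because $x\overline F(x)\le r$ and $\int\overline F\le r$,
$$y\overline F^{*k}(y)=k\big[(x\overline F)*\overline F^{*(k-1)}\big](y)\le kr^k.$$
Thus $yW'(y)\le r/(1-r)^2$ almost everywhere. If $\overline W$ is the average of $W$ over $[u-\eta u,u]$, then
$$|W(u)-\overline W|\le\frac{2r\eta}{(1-r)^2}.\tag{A.6}$$

Define signed measures $M_x=\delta_\infty+(x/r)(\delta_x-\delta_\infty)$. For $F\in\mathcal F_r$, the mixture $\pi_F=\int M_xF(dx)$ is a probability law on $[0,\infty]$. For any such law $\pi'$, and with $s=(1+it)/u$, put
$$V(\pi')=\frac1{2\pi}\int\frac{e^{1+it}\chi(\eta(1+it))}{1+it}\Big(1-r\int\chi(sx)\pi'(dx)\Big)^{-1}dt.$$
Inverting (A.5) shows that $V(\pi_F)=\overline W$. The integrand is continuous in the supremum norm over $\pi'$, because $|\partial_s\chi(sx)|\le1/\operatorname{Re}s$ uniformly in $x$.

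Let $a$ attain the minimum in (3.1), and put $f(z)=1-a(1-r\chi(z))$. Note that $a\neq0$, since $\kappa_r<1$. We have $|f|\le\kappa_r$ on the positive imaginary axis, including at $0$ and $\infty$. On the positive real axis $\chi\in[0,1]$, so $f$ is a convex combination of $f(0)$ and $f(\infty)$. By the maximum principle, $|f|\le\kappa_r$ in the closed first quadrant. For $t\ge0$,
$$\Big(1-r\int\chi(sx)\pi'(dx)\Big)^{-1}=a\Big(1-\int f(sx)\pi'(dx)\Big)^{-1},$$
and the case $t<0$ follows by conjugation. Lemma 3 now gives
$$D_n(V)\le Ce^{3n^{2/5}}\eta\int\min\Big(1,\frac2{\eta|1+it|}\Big)\frac{dt}{|1+it|}\le Cn\,e^{3n^{2/5}}\eta,$$
where the constants $C$ depend only on $r$.

Choose a bounded kernel $K$ in $n-1$ variables whose polynomial approximates $V$ within twice this bound. Set
$$T=1-(1-X_n)\operatorname{Re}\int K\,d(M_{X_1}\otimes\dots\otimes M_{X_{n-1}}).$$
The total variation of $M_x$ is at most $1+2x/r$, so $T$ is integrable. Its mean is $1-(1-\mu)\operatorname{Re}\int K\,d\pi_F^{\otimes(n-1)}$. With (2.1) and (A.6), this proves (i).

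*Part (ii).* We first find $s$ with $\operatorname{Re}s>0$ and points $y_1,\dots,y_d\ge1$ such that the numbers $\gamma_j=1-r\chi(sy_j)$ satisfy
$$\kappa^*:=\min_{a\in\mathbb C}\max_j|1-a\gamma_j|>\kappa .$$
Since $|\gamma_j|\ge1-r$, only the disc $|a|\le2/(1-r)$ matters. This disc is covered by the open sets
$$\{a:|1-a(1-r\chi(iy))|>\kappa\},\qquad y>0.$$
Take a finite subcover. By compactness the strict inequality persists when $i$ is replaced by $s=i+\epsilon$, for small $\epsilon>0$. Finally replace $(s,y_j)$ by $(s/L,Ly_j)$ with $L$ large. Taking $a=1$ shows that $\kappa^*\le r<1$.

By the Hahn–Banach theorem in $\mathbb C^d$ with the maximum norm, there is $p^*\in\mathbb C^d$ with
$$\sum p_j^*=1,\qquad\sum p_j^*\gamma_j=0,\qquad\sum|p_j^*|=1/\kappa^*.$$
Write $p_j^*=(\xi_j+i\xi_j')^2$ with real vectors $\xi,\xi'$. Then
$$|\xi|^2-|\xi'|^2=1,\qquad \xi\cdot\xi'=0,\qquad |\xi|^2+|\xi'|^2=1/\kappa^*.$$
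Hence $\xi=\cosh(b/2)\mathbf e$ and $\xi'=\sinh(b/2)\mathbf e'$, where $\mathbf e,\mathbf e'$ are orthonormal and $b>0$ satisfies $\cosh b=1/\kappa^*$. Equivalently, $e^{-b}=q(\kappa^*)$.

The functions
$$p_j(\theta)=\big(\mathbf e_j\cos(\theta/2)+\mathbf e_j'\sin(\theta/2)\big)^2$$
are trigonometric polynomials of degree at most one. They form a probability vector for real $\theta$, and $p(ib)=p^*$.

Let $F_\theta$ put mass $rp_j(\theta)/y_j$ at $y_j$ and its remaining mass at $0$. Its mean is $r$. The measure $e^{i(n+1)\theta}d\theta/2\pi$ annihilates all polynomials of degree at most $n$ in the weights of $F_\theta$. By Lemma 1,
$$\Big|\frac1{2\pi}\int_0^{2\pi}e^{i(n+1)\theta}(1-\psi_{F_\theta}(u))d\theta\Big|\le B_n(u)\quad\text{for every }u.$$
Multiply the integral by $se^{-su}$ and integrate over $u$. With $\Gamma(\theta)=\sum_jp_j(\theta)\gamma_j$, (A.5) gives
$$(1-r)\Big|\frac1{2\pi}\int_0^{2\pi}\frac{e^{i(n+1)\theta}}{\Gamma(\theta)}d\theta\Big|\le\frac{|s|}{\operatorname{Re}s}\sup_uB_n(u).\tag{A.7}$$

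Write $\Gamma=A(\zeta)/\zeta$, where $\zeta=e^{i\theta}$ and $A$ is a polynomial of degree at most two. On the unit circle $\operatorname{Re}\Gamma\ge1-r$, so $\Gamma$ has winding number zero. Thus $A$ has exactly one zero in the unit disc, and this zero is simple. It equals $e^{-b}$, because $\Gamma(ib)=0$. By the residue theorem, the left side of (A.7) is
$$\frac{(1-r)\,q(\kappa^*)^{n+1}}{|A'(e^{-b})|}.$$
None of the choices above depends on $n$, and $\kappa^*>\kappa$. This proves (ii). $\square$

## B Lemmas and Proofs

Let $\Sigma_d=\{p\in[0,1]^d:\sum p_j=1\}$.

**Lemma 1** *Let Assumption C hold. Let $x_1=0$ and $x_2,\dots,x_d\ge0$, and put $F_p=\sum p_j\delta_{x_j}$. Let $\nu$ be a complex measure on $\{p\in\Sigma_d:F_p\in\mathcal F_r\}$, of total variation at most one, that annihilates all polynomials in $p$ of degree at most $n$. Then*
$$B_n(u)\ge\Big|\int\psi_{F_p}(u)\,\nu(dp)\Big|.$$

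**Proof.** Let $Y$ have a law in $\mathcal S_r$, and let $0<\epsilon<1$. Let $G_j$ be the law of $(1-\epsilon)x_j+\epsilon Y$. Then $F_p^\epsilon=\sum p_jG_j$ belongs to $\mathcal S_r$ whenever $F_p\in\mathcal F_r$.

Some such $p$ has all coordinates positive, because $x_1=0$. So every admissible $T$ is integrable under each product $G_{j_1}\otimes\dots\otimes G_{j_n}$. Consequently $\mathbb E_{F_p^\epsilon}T$ is a polynomial in $p$ of degree at most $n$. Integrating the bias against $\nu$ gives
$$B_n(u)\ge\Big|\int\psi_{F_p^\epsilon}(u)\nu(dp)\Big|.$$
In (2.3), each $g_k$ is continuous and has expectation at most $r^k$. The supports of the $F_p^\epsilon$ are uniformly bounded. Hence $\psi_{F^\epsilon_p}(u)\to\psi_{F_p}(u)$ as $\epsilon\to0$, and bounded convergence finishes the proof. $\square$

In a fixed dimension, the geometric rate in the next two lemmas is the one given by the approximation theorem of Siciak (1962) and the extremal functions of Lundin (1985) and Baran (1988). We need control of the dimension, so we argue directly. Extracting coefficients from a Chebyshev generating function is an idea of Reimer (1977). The substitution $p_j=x_j^2$ is standard; see Xu (2004).

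**Lemma 2** *Let $v\in\mathbb C^d$ with $|v_j|\le1$ for all $j$. Let $k\ge0$ and $m\ge1$ be integers, and let $R\ge1$. On $\Sigma_d$, the function $(v\cdot p)^k$ is within uniform distance*
$$2(k+1)^{2d-2}R^{-m}\Big(\frac{R+R^{-1}}2\Big)^k$$
*of a polynomial in $p$ of degree less than $m$.*

**Proof.** We may assume $k\ge m$. The dot denotes the bilinear product and $|\cdot|$ the Hermitian norm. For $a\in\mathbb C^d$ and $x\in\mathbb R^d$, let $\rho_\pm$ be the roots of
$$\rho^2-(a\cdot x)\rho+\tfrac14\,a\cdot a=0,$$
and put
$$H(a,x)=\sum_{m\le|l|\le k}\binom{2k}{k+l}\rho_+^{k+l}\rho_-^{k-l}.$$
For $0\le l\le k$, the expression $(\rho_+\rho_-)^{k-l}(\rho_+^{2l}+\rho_-^{2l})$ is a polynomial in $(a,x)$ of degree at most $2l$ in $x$. So $H$ is a polynomial. By the binomial theorem, $(a\cdot x)^{2k}-H$ has degree at most $2m-2$ in $x$.

Suppose $|a|=|x|=1$, and put $a'=a-(a\cdot x)x$. Then $(\rho_+-\rho_-)^2=-a'\cdot a'$, so
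$$2(|\rho_+|^2+|\rho_-|^2)=|a\cdot x|^2+|a'\cdot a'|\le|a|^2=1.$$
The sum of the moduli of the terms of $H$ with $l\ge m$ is at most
$$R^{-m}\big(R^{1/2}|\rho_+|+R^{-1/2}|\rho_-|\big)^{2k}.$$
The terms with $l\le-m$ are treated symmetrically. The Cauchy–Schwarz inequality gives
$$|H(a,x)|\le E:=2R^{-m}\Big(\frac{R+R^{-1}}2\Big)^k.$$

For a multi-index $\alpha$ with $\sum\alpha_j=k$, let $H_\alpha(x)$ be the coefficient of $a^{2\alpha}$ in $H$. Changing the signs of $a_j$ and $x_j$ together leaves $H$ unchanged, so $H_\alpha$ is even in each $x_j$. It is therefore a polynomial in $p_j=x_j^2$, equal to $\binom{2k}{2\alpha}p^\alpha$ plus terms of degree less than $m$. Cauchy's estimate on the torus $|a_j|^2=\alpha_j/k$ gives, for $|x|=1$ and with $0^0=1$,
$$|H_\alpha(x)|\prod_j(\alpha_j/k)^{\alpha_j}\le E .$$

We use two facts about multinomial coefficients:
$$\binom{2k}{2\alpha}\ge\binom k\alpha^2,\qquad \binom k\alpha\prod_j(\alpha_j/k)^{\alpha_j}\ge(k+1)^{1-d}.$$
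The first follows by concatenating words. The second holds because $\alpha$ is a mode of the multinomial law with probabilities $\alpha/k$, and this law has at most $(k+1)^{d-1}$ atoms.

Thus $\binom k\alpha p^\alpha$ is within $E(k+1)^{d-1}$ of a polynomial of degree less than $m$. Multiply by $v^\alpha$ and sum over the at most $(k+1)^{d-1}$ indices $\alpha$. $\square$

**Lemma 3** *For each $\kappa_0<1$ there is $m_0$ with the following property. If $m\ge m_0$ and $f$ is a complex Borel function on $[0,\infty)$ or $[0,\infty]$ with $|f|\le\kappa\le\kappa_0$, then*
$$D_m\Big(F\mapsto\frac1{1-\int f\,dF}\Big)\le e^{3m^{2/5}}q(\kappa)^m.$$

**Proof.** Assume $\kappa>0$, and let $d=\lceil m^{1/3}\rceil\ge3$. The disc of radius $\kappa$ lies in a regular $d$-gon whose vertices $v_j$ have modulus $\kappa'=\kappa/\cos(\pi/d)$. Triangulating the polygon, we can write $f=\sum_j\phi_jv_j$ with Borel functions $\phi_j\ge0$ that sum to one. Then $\int f\,dF=v\cdot p$, where $p_j=\int\phi_jdF$.

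Put $q=q(\kappa)$, $\epsilon=m^{-3/5}$ and $R=(1-\epsilon)/q$. Then $R\ge1$ for large $m$. Since $\kappa=2q/(1+q^2)$, for large $m$ we have
$$\kappa\,\frac{R+R^{-1}}2=1-\epsilon\,\frac{1-q^2/(1-\epsilon)}{1+q^2}\le1-2c_0\epsilon,$$
where $c_0>0$ depends only on $\kappa_0$. Also $\kappa'/\kappa=1+O(m^{-2/3})$. Hence, for large $m$,
$$y:=\kappa'\,\frac{R+R^{-1}}2\le1-c_0\epsilon.$$
Expand $(1-v\cdot p)^{-1}$ as a geometric series and apply Lemma 2 to each term. The seminorm in question is at most
$$2R^{-m}\sum_{k\ge0}(k+1)^{2d-2}y^k\le2R^{-m}(2d-2)!\,(c_0\epsilon)^{1-2d}.$$
Here $R^{-m}\le q^me^{2m^{2/5}}$, and the other factors are $\exp O(m^{1/3}\log m)$. Every threshold on $m$ depends only on $\kappa_0$. $\square$

**Lemma 4** *Let $s=\sigma(1+i\vartheta)$ with $\sigma>0$ and $\vartheta$ real, and let $x\ge0$.*

(i) $|1-2e^{-sx}|^2\le\frac12(1+\vartheta^2)\{1+(1+4\vartheta^2)^{-1/2}\}$.

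(ii) *If $0<|\vartheta|\le1$, then $|1-2e^{-sx}|^2\le1+8e^{-1/|\vartheta|}$.*

**Proof.** (i) Let $Y$ be standard exponential. Direct integration gives
$$1-2e^{-sx}=(1+i\vartheta)\,\mathbb E[\operatorname{sgn}(\sigma x-Y)e^{-i\vartheta Y}].$$
For a suitable real $\phi$, the modulus of the expectation equals $\mathbb E[\operatorname{sgn}(\sigma x-Y)\cos(\vartheta Y+\phi)]$. Its square is at most
$$\mathbb E\cos^2(\vartheta Y+\phi)\le\frac{1+|\mathbb Ee^{2i\vartheta Y}|}2=\frac{1+(1+4\vartheta^2)^{-1/2}}2.$$

(ii) With $y=\sigma x$,
$$|1-2e^{-sx}|^2=1+4e^{-y}(e^{-y}-\cos\vartheta y).$$
On $[0,1]$ we have $\cos t\ge e^{-t}$, because the difference is concave and nonnegative at both ends. So if $|\vartheta|y\le1$, then $\cos\vartheta y\ge e^{-y}$ and the right side is at most $1$. Otherwise it is at most $1+8e^{-1/|\vartheta|}$. $\square$
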